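\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\re}{\mathrm e}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\title{\bf The Statistical Price of Training Consistency\\ Diffusion Models without a Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

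\begin{abstract}
Consistency models generate samples in one or a few steps. They are trained either by distilling a diffusion model or in isolation, directly from data. Distillation inherits the efficiency of its teacher, which is asymptotically that of maximum likelihood. This paper determines how many more samples isolation needs: when the consistency function of the data is $R$-Lipschitz, the worst-case factor is $\Theta(R^2)$. With the time weight $t^{-2}$, continuous-time consistency training comes within a factor $\re R^2$ of the Cram\'er--Rao bound, in every regular parametric family and every dimension. For log-concave data the factor is $\re\approx2.72$. No time weight improves the order $R^2$, and on a mixture of eight Gaussians every weight needs exponentially more samples than distillation. We also prove a finite-sample oracle inequality in Kullback--Leibler divergence, with a fast rate, for general classes of consistency models.
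\end{abstract}

\section{Introduction}

Diffusion models \cite{ho,sde,edm} produce data by reversing a noising process. Each sample costs many evaluations of a large network. Consistency models \cite{cm,ict,scm} avoid this cost by learning the solution map of the reverse dynamics, called the consistency function. They can be trained in two ways. \emph{Distillation} fits the model to the trajectories of a pretrained diffusion model. \emph{Isolation}, also known as consistency training, has no teacher and replaces the unknown velocity by a one-sample estimate.

Dou, Chen, Wang and Yang \cite{dou} began the statistical study of these methods and asked how their error compares with that of diffusion models. Assuming an $R$-Lipschitz baseline solver, they gave Wasserstein bounds of order $n^{-1/(2(d+5))}$ for distillation and $n^{-1/d}$ for isolation, up to logarithms, from $n$ samples in dimension $d$. These are upper bounds for a distributional version of the training loss, and, as the authors note, they do not rank the two methods. The second rate is also attained by memorizing the sample. The comparison therefore remains to be made:
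\begin{center}
\it How many more samples does a consistency model need when it is trained without a teacher?
\end{center}
We answer this question for stop-gradient training with the squared loss in continuous time.
\begin{itemize}
\item Theorem~\ref{thm:upper} shows that isolation with the time weight $t^{-2}$ needs asymptotically at most $\re R^2$ times as many samples as maximum likelihood, in the limit of a long diffusion horizon. The dimension, the number of parameters, the smoothness of the density and its Poincar\'e constant do not enter. For log-concave data, $R=1$.
\item Theorem~\ref{thm:lower} shows that the order $R^2$ is exact, even if the weight is chosen with knowledge of the truth. It also gives a Gaussian mixture on which the factor is exponential in the Lipschitz constant of the score. Distillation has bounded asymptotic variance in both examples.
\item Theorem~\ref{thm:oracle} is a finite-sample guarantee for arbitrary bounded data and misspecified classes. It bounds the Kullback--Leibler error of a sampler with logarithmically many steps by an approximation term plus a term of order $(\text{metric entropy})/n$.
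\end{itemize}
Thus the Lipschitz constant, usually assumed for technical convenience, measures the worst-case statistical value of a teacher.

\subsection{Related Work}

The closest works are \cite{dou}, discussed above, and the efficiency theory of score matching in \cite{khr,ckmm}. We know of no earlier bound on the efficiency of consistency training, in either direction.

\paragraph{Theory of Consistency Models} Sampling guarantees for an already accurate model appear in \cite{lyu,czos,jain}. Li, Huang and Wei \cite{lhw} bound the discretization error of consistency training for Lipschitz flows, taking the estimation error as given. Issenhuth et al.\ \cite{iss} compare the population objectives of isolation and distillation. For the squared loss their limiting gradients agree, so the gap found here comes from the finite sample. Shen et al.\ \cite{shen} study stationary points and convergence of stop-gradient flow map learning in function space.

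\paragraph{Statistical Theory of Diffusion Models} Nonparametric rates are proved in \cite{oko,chzw}. Koehler, Heckett and Risteski \cite{khr} show that score matching without noise can be exponentially less efficient than maximum likelihood on multimodal data. Annealing repairs this \cite{qr,lkl}, and Chewi, Kalavasis, Mehrotra and Montasser \cite{ckmm} prove that the diffusion objective is asymptotically efficient. The distillation half of Theorem~\ref{thm:upper} is a fixed-horizon form of their result, included for comparison.

\paragraph{Borrowed Techniques} Lemma~\ref{lem:coercive} is a continuous-time form of the positivity behind temporal-difference learning \cite{tvr}. The gap functional \eqref{eq:gap} is of the kind used in \cite{fuk,asm}, and we control it by an offset argument as in \cite{lrs}. The one-step entropy recursion in Lemma~\ref{lem:kl} is known from analyses of multistep sampling \cite{czos,jain}; here it becomes a lower bound on the training signal. The dissipation formula in Lemma~\ref{lem:diss} is the classical de Bruijn identity for divergences; see \cite{verdu,ko}. Our sharp example uses lamination, as in convex integration \cite{ms}.

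\smallskip
\noindent\textbf{Notation}: We write $|\cdot|$ for Euclidean and operator norms, $\nabla$ for spatial derivatives, $f_\sharp$ for push-forward, and $\preceq$ for the semidefinite order. Unless stated otherwise, $c>0$ and the constants in $\lesssim$ are universal. The data $X^1,\dots,X^n$ are i.i.d.\ with law $p$ on $\R^d$, and $P_n$ denotes their empirical average. The vector $Z\sim\cN(0,\Id)$ is independent of everything else.

\section{Diffusion Model Preliminary}

Let $X_0\sim p$, and let $p_t$ be the law of $X_t=X_0+tZ$. The variance preserving process used in \cite{dou} is a deterministic rescaling of this one. The probability flow ODE
\begin{equation}\label{eq:ode}
\dot x_t=v_t(x_t),\qquad v_t(x)=\E[Z\mid X_t=x]=-t\nabla\log p_t(x),
\end{equation}
has marginals $p_t$. Write $D_t=\partial_t+v_t\cdot\nabla$ for the derivative along its trajectories. Fix $0\le\varepsilon<T<\infty$. The \emph{consistency function} $f^*(x,t)$ is the position at time $\varepsilon$ of the trajectory through $(x,t)$. Hence
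\begin{equation}\label{eq:transport}
D_tf^*=0,\qquad f^*(\cdot,\varepsilon)=\mathrm{id},\qquad f^*(\cdot,t)_\sharp p_t=p_\varepsilon .
\end{equation}

A learned model $f$ can be evaluated once, at time $T$, or alternated with fresh noise \cite{cm}. For the second use we fix a geometric schedule with a random offset. Put $\tau(t)=t^2-\varepsilon^2$, draw $U$ uniformly from $[0,1]$, and define
\[
t_0=T,\qquad \tau(t_k)=\re^{1-k-U}\tau(T)\quad(1\le k\le m),\qquad \tau(t_{m+1})=\re^{-m}\tau(T).
\]
Starting from $Y_0\sim\pi$, iterate with independent standard Gaussians $Z_k$:
\begin{equation}\label{eq:sampler}
Y_{k+1}=f(Y_k,t_k)+\sqrt{\tau(t_{k+1})}\,Z_k,\qquad 0\le k\le m.
\end{equation}
Let $q_f$ be the law of $Y_{m+1}$. Its target is $p_\delta$, where $\delta=t_{m+1}$ is deterministic. If $\varepsilon>0$ and $m\ge2\log(T/\varepsilon)$, then $\delta\le\sqrt2\,\varepsilon$.

\section{Consistency Training Solves a Monotone Equation}\label{sec:train}

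\paragraph{Training of Consistency Models} On a time grid of spacing $\Delta t$, the loss of \cite{cm} at a data point $x$ is
\[
\sum_t\frac{w(t)}{2\Delta t}\,\E_Z\big|f_\theta(x+tZ,t)-f_{\theta^-}(x+(t-\Delta t)Z,t-\Delta t)\big|^2 .
\]
One differentiates in $\theta$ and then sets $\theta^-=\theta$. In the continuous-time version \cite{cm,scm}, this gradient is $b_x(\partial_\theta f_\theta,f_\theta)$, where
\begin{equation}\label{eq:b}
b_x(g,f)=\E_Z\int_\varepsilon^T w(t)\Big\langle g(x+tZ,t),\frac{\rd}{\rd t}f(x+tZ,t)\Big\rangle\rd t .
\end{equation}
A \emph{weight} is a measurable $w\ge0$ with $0<\int_\varepsilon^T\tau w\,\rd t<\infty$. Let $B_n$ and $B$ be the averages of $b_x$ over the sample and over $p$. Conditioning on $X_t$ gives $B(g,f)=\int w\,\E_{p_t}\langle g,D_tf\rangle\,\rd t$.

Our upper bounds use $w=1/\tau$, which is $t^{-2}$ when $\varepsilon=0$. It comes with the quadratic form
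\[
N_x(g)=\E_Z\Big[\int_\varepsilon^T\frac{t\,|g(x+tZ,t)|^2}{\tau(t)^2}\,\rd t+\frac{|g(x+TZ,T)|^2}{2\tau(T)}\Big].
\]
We write $\|g\|_n^2$ and $\|g\|^2$ for its averages over the sample and over $p$.

\begin{Lemma}\label{lem:coercive}
Let $w=1/\tau$. Suppose that $g$ is $C^1$, and that its first derivatives and $g/\tau$ grow at most polynomially in $x$, uniformly in $t$. Then $b_x(g,g)=N_x(g)$ for every $x$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:train}.
\end{proof}

\paragraph{Distillation Method} Consider a family $\{p_\theta\}$ with velocities $v_{\theta,t}$ and consistency functions $f_\theta$, and let $\varepsilon=0$. The teacher is fitted by denoising score matching with the likelihood weight, whose first-order condition is
\begin{equation}\label{eq:cd}
\sum_{i=1}^n\E_Z\int_0^T\frac1t\big\langle\partial_\theta v_{\theta,t}(X^i+tZ),\,Z-v_{\theta,t}(X^i+tZ)\big\rangle\rd t=0.
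\end{equation}
If $\hat\theta$ is the solution, then $f_{\hat\theta}$ is constant along the teacher's trajectories and has zero distillation loss. Exact distillation therefore returns $\hat\theta$.

\paragraph{Isolation Method} Training without a teacher comes to rest at a solution of
\begin{equation}\label{eq:ct}
B_n(\partial_\theta f_\theta,f_\theta)=0 .
\end{equation}
On a convex class $\cF$, the corresponding condition is $B_n(f'-f,f)\ge0$ for all $f'\in\cF$. To treat nonconvex classes and inexact training as well, define
\begin{equation}\label{eq:gap}
\Gap_n(f)=\sup_{f'\in\cF}\Big\{B_n(f-f',f)-\tfrac12\|f-f'\|_n^2\Big\}\ge0 .
\end{equation}
This quantity involves the data but no score. It vanishes at every stationary point of a convex class.

\paragraph{Connection to the Objective in \cite{dou}} As in \cite{dou}, the Gaussian noise is integrated out, so all randomness comes from the data. That work measures consistency by Wasserstein distances and minimizes over both copies of the network. We keep the pointwise loss and the stopped gradient of \cite{cm}.

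\section{Statistical Efficiency of Consistency Models}

\paragraph{Upper Bound} We start with parametric families, where the Cram\'er--Rao bound is an exact benchmark. The first assumption is qualitative: none of its constants appears in the results.

\begin{Assumption}[Regular family]\label{as:reg}
We have $\varepsilon=0$ and $p=p_{\theta_0}$, with $\theta_0$ in an open set $\Theta\subset\R^k$. The function $\log p_{\theta,t}(x)$ is smooth on $\Theta\times\R^d\times[0,T]$. Uniformly in $t$ and locally uniformly in $\theta$, its spatial Hessian is bounded, each of its derivatives in $(\theta,x)$ grows at most polynomially in $x$, and each moment of $p_\theta$ is bounded. The Fisher information $\cI$ at $\theta_0$ is nonsingular.
\end{Assumption}

\begin{Assumption}[Lipschitz consistency function]\label{as:lip}
The map $f^*(\cdot,t)$ is $R$-Lipschitz for all $t\le T$.
\end{Assumption}

Let $\cI_T$ be the Fisher information of the noised family $\{p_{\theta,T}\}$ at $\theta_0$. It satisfies $\cI_T\prec\cI$ and tends to zero as $T\to\infty$. We say that an estimating equation has \emph{asymptotic covariance} $\Sigma$ if, with probability tending to one, it has roots $\hat\theta_n\to\theta_0$, and every such sequence satisfies $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\cN(0,\Sigma)$. Write $\Sigma_\CD$ and $\Sigma_w$ for the covariances of \eqref{eq:cd} and \eqref{eq:ct}. For a scalar parameter, $\Sigma_w/\Sigma_\CD$ is the limiting ratio of the sample sizes needed for equal accuracy.

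\begin{Theorem}[Main Theorem 1: Efficiency]\label{thm:upper}
Under Assumptions~\ref{as:reg} and~\ref{as:lip}, with $w(t)=t^{-2}$, both covariances exist and
\[
\Sigma_w\preceq\re R^2\,(\cI-\cI_T)^{-1},\qquad \Sigma_\CD\preceq(\cI-\cI_T)^{-1}.
\]
\end{Theorem}

\begin{Remark}
If $p$ is log-concave, then so is every $p_t$, and Assumption~\ref{as:lip} holds with $R=1$. This is the contraction argument of \cite{km}; see \eqref{eq:jac}. As $T\to\infty$, isolation then has efficiency at least $1/\re$, however ill-conditioned the data are.
\end{Remark}

\paragraph{Lower Bound} In the next theorem, the family is fixed first and the weight is arbitrary.

\begin{Theorem}[Main Theorem 2: Separation]\label{thm:lower}
There is a universal $c>0$ such that the following hold, with $\theta\in\R$ and $\theta_0=0$.
\begin{enumerate}
\item[(a)] For all $R\ge1$ and $T\ge1$, there is an exponential family $p_\theta(x)\propto\re^{\theta\langle b,x\rangle}p(x)$ on $\R^4$ that satisfies Assumptions~\ref{as:reg} and~\ref{as:lip} and has
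\[
\Sigma_\CD\le2,\qquad \Sigma_w\ge cR^2\quad\text{for every weight }w .
\]
\item[(b)] For all large $a$, there is a family of mixtures of eight Gaussians on $\R^3$ that satisfies Assumption~\ref{as:reg} and has, for all $T\ge a^4$,
\[
\Sigma_\CD\le1,\qquad \Sigma_w\ge c\,a^{-10}\re^{a^2/2}\quad\text{for every weight }w .
\]
Only the mixing proportions depend on $\theta$. The means have norm $O(a^3)$, the common covariance has eigenvalues in $[1,a^4]$, and the score is $2a^2$-Lipschitz at all times.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Part (a) matches Theorem~\ref{thm:upper} up to a universal constant. Its density oscillates on very fine scales. Part (b) shows that Gaussian tails and a Lipschitz score, the other data assumptions of \cite{dou}, do not prevent an exponential separation. The exponent in $t^{-2}$ also matters: the uniform weight has unbounded inefficiency on Gaussian data (Remark~\ref{rem:weights}).
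\end{Remark}

\paragraph{Finite Samples} We now drop the parametric family, and we assume nothing about the size of $\nabla f^*$.

\begin{Assumption}[Bounded data and model class]\label{as:class}
The law $p$ has bounded support and $\varepsilon>0$. Each $f\in\cF$ is a $C^1$ map on $\R^d\times[\varepsilon,T]$ with $f(\cdot,\varepsilon)=\mathrm{id}$ and first derivatives of polynomial growth. In the pseudometric $\sup_{x\in\operatorname{supp}p}N_x(f-f')^{1/2}$, the class has diameter at most $D$ and contains an $\eta$-net of size $\mathsf N(\eta)$.
\end{Assumption}

Approximation error is measured by
\[
\Res(f)=\int_\varepsilon^T\frac1t\,\E_{p_t}|D_tf|^2\,\rd t ,
\]
which vanishes at $f^*$.

\begin{Theorem}[Main Theorem 3: Oracle inequality]\label{thm:oracle}
Let Assumption~\ref{as:class} hold and $w=1/\tau$. Fix any $f^\circ\in\cF$ that is $R$-Lipschitz in $x$ at all times, and put
\[
\mathcal E=\Res(f^\circ)+\frac{(R^2+D^2)\log(2\mathsf N(\eta))}{n}+\eta^2+\eta R\sqrt{d\log(T/\varepsilon)} .
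\]
Then $\E\,\Gap_n(f^\circ)\lesssim\mathcal E$, and every estimator $\hat f\in\cF$ satisfies $\E\|\hat f-f^*\|^2\lesssim\mathcal E+\E\,\Gap_n(\hat f)$. In particular, if $\hat f$ minimizes $\Gap_n$, or is a stationary point of a convex class, then the sampler \eqref{eq:sampler} started from $\cN(0,T^2\Id)$ satisfies
\[
\E\,\KL(p_\delta\,\|\,q_{\hat f})\lesssim\mathcal E+\frac{\E|X_0|^2}{T^2}.
\]
\end{Theorem}

The terms of $\mathcal E$ are the approximation error, the estimation error, and two errors from passing to the net. If $\log\mathsf N(\eta)\lesssim k\log(1/\eta)$, the choice $\eta=1/n$ gives the fast rate $k\log n/n$ for a fixed well-specified class.

\begin{Remark}[One-step generation]\label{rem:onestep}
Suppose that $f^\circ(\cdot,t)$ is $R\varrho(t)$-Lipschitz, where $\varrho(t)=\min(1,L/t)$ and $L\le T$. Use $1/w(t)=\int_\varepsilon^t2s\varrho(s)^2\rd s$, define $N_x(g)=b_x(g,g)$, and insert $\varrho^{-2}$ in the integral defining $\Res$. The same estimators then satisfy
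\[
\E\,W_2^2\big(\hat f(\cdot,T)_\sharp p_T,\,p_\varepsilon\big)\lesssim L^2\big(1+\log(T/L)\big)\,\mathcal E .
\]
This is proved with the theorem in Appendix~\ref{app:oracle}.
\end{Remark}

\section{Proofs of the Efficiency Bounds}\label{sec:proof}

\subsection{Technical Overview}

The covariance of an estimating equation compares its noise with its slope. By Lemma~\ref{lem:coercive}, the slope of \eqref{eq:ct} is governed by $\|\partial_\theta f_\theta\|^2$. We show that the noise variance is at most $R^2/2$ times this quantity. We then show that the quantity is at least $(\cI-\cI_T)/(2\re)$. The second step uses the multistep sampler as a proof device: distributions with close consistency functions can be generated by almost the same Markov chain, so they are hard to tell apart.

The lower bounds use products of two factors. One carries almost all the Fisher information. The other carries very little, but its flow stretches so much that it has a comparable influence on training. The estimator then inherits the noise of the second factor.

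\subsection{Noise of the One-Sample Velocity}

For a vector field $A(x,t)$, define
\[
\zeta_A(x)=\E_Z\int_\varepsilon^T\langle A(x+tZ,t),\,Z-v_t(x+tZ)\rangle\,\rd t,\qquad
Q_A(x)=\E_Z\int_\varepsilon^Tt\,|A(x+tZ,t)|^2\,\rd t .
\]
All fields below are bounded by a polynomial in $x$ times an integrable function of $t$. For $h\in L^2(p)$, write $h_t(x)=\E[h(X_0)\mid X_t=x]$.

\begin{Lemma}\label{lem:noise}
Under Assumption~\ref{as:reg} or~\ref{as:class}, we have $\E_p\zeta_A=0$ and
\begin{equation}\label{eq:cov}
\E_p[\zeta_Ah]=-\int_\varepsilon^Tt\,\E_{p_t}\langle A,\nabla h_t\rangle\,\rd t,\qquad \Var_p\zeta_A\le\tfrac12\E_pQ_A .
\end{equation}
If $\zeta_A$ and $Q_A$ are bounded on the support of $p$, then also $\E_p\exp(\zeta_A-Q_A/4)\le1$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\subsection{Consistency Error Controls Relative Entropy}

\begin{Lemma}\label{lem:kl}
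For every measurable $f$, every initial law $\pi$ and every $m\ge1$,
\[
\KL(p_\delta\,\|\,q_f)\le\KL(p_T\,\|\,\pi)+\re\,\|f-f^*\|^2 .
\]
If $f$ is the consistency function of a law $q$, then
\begin{equation}\label{eq:klflow}
\KL(p_\varepsilon\,\|\,q_\varepsilon)\le\KL(p_T\,\|\,q_T)+\re\,\|f-f^*\|^2 .
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:kl}.
\end{proof}

No Lipschitz constant appears in this lemma. Stability estimates for flow maps, such as \cite{cpz}, go in the opposite direction and need regularity.

\subsection{Proof of Main Theorem 1}\label{sec:upperproof}

At $\theta_0$, put $u=\partial_\theta\log p_\theta$ and $\xi=\partial_\theta f_\theta$, with components $u^i$ and $\xi^i$. Then $u_t=\partial_\theta\log p_{\theta,t}$, so $\partial_\theta v_{\theta,t}=-t\nabla u_t$. Differentiating \eqref{eq:transport} in $\theta$ gives
\begin{equation}\label{eq:xi}
D_t\xi^i=t\,\nabla f^*\,\nabla u^i_t,\qquad \xi^i(\cdot,0)=0 .
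\end{equation}

Let $w$ be any weight and $\psi_\theta(x)=b_x(\partial_\theta f_\theta,f_\theta)$. By \eqref{eq:transport}, $\frac{\rd}{\rd t}f^*(x+tZ,t)=\nabla f^*\,(Z-v_t)$. Hence
\[
\psi^i_{\theta_0}=\zeta_{A^i},\qquad A^i=w\,(\nabla f^*)^\top\xi^i .
\]
The same computation at each $\theta$ gives $\E_{p_\theta}\psi_\theta=0$. Differentiate this identity and use \eqref{eq:cov} and \eqref{eq:xi}. The matrix $H=\E_p\partial_\theta\psi_{\theta_0}$ has entries
\begin{equation}\label{eq:H}
H_{il}=-\E_p[\psi^i_{\theta_0}u^l]=\int_0^Tw\,\E_{p_t}\langle\xi^i,D_t\xi^l\rangle\,\rd t=B(\xi^i,\xi^l).
\end{equation}

We use the classical theorem on estimating equations \cite[Theorems 5.41 and 5.42]{vdv}. It applies when $\psi_\theta$ is $C^2$ in $\theta$ with locally dominated second derivatives, $\psi_{\theta_0}$ has mean zero and finite covariance $V$, and $H$ is nonsingular. It states that the asymptotic covariance exists and equals $H^{-1}VH^{-\top}$. The smoothness and integrability conditions are checked in Appendix~\ref{app:useful}.

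Now take $w=t^{-2}$ and let $S=(H+H^\top)/2$. For $z\in\R^k$, write $\xi z=\sum_iz_i\xi^i$. Lemmas~\ref{lem:coercive} and~\ref{lem:noise} give
\[
z^\top Sz=\|\xi z\|^2,\qquad z^\top Vz\le\frac12\int_0^Tt^{-3}\,\E_{p_t}|(\nabla f^*)^\top\xi z|^2\,\rd t\le\frac{R^2}2z^\top Sz .
\]
Apply \eqref{eq:klflow} to $q=p_{\theta_0+sz}$, divide by $s^2$, and let $s\to0$. The two divergences give $z^\top\cI z/2$ and $z^\top\cI_Tz/2$, and the norm gives $\|\xi z\|^2$. Thus
\[
S\succeq\frac1{2\re}(\cI-\cI_T).
\]
The matrix $\cI-\cI_T=\E\,\Cov(u(X_0)\mid X_T)$ is positive definite, because every posterior is equivalent to $p$. Hence $H$ is nonsingular. For $y=H^{-\top}z$ we have
\[
y^\top Sy=y^\top z\le(y^\top Sy)^{1/2}(z^\top S^{-1}z)^{1/2},
\]
so $H^{-1}SH^{-\top}\preceq S^{-1}$. Therefore
\[
\Sigma_w=H^{-1}VH^{-\top}\preceq\frac{R^2}2S^{-1}\preceq\re R^2(\cI-\cI_T)^{-1}.
\]

For distillation, the estimating function of \eqref{eq:cd}, multiplied by $-2$, has components $\zeta_{2\nabla u^i_t}$ at $\theta_0$. By \eqref{eq:cov} and Lemma~\ref{lem:diss}, its matrices satisfy
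\[
V\preceq H=\Big(2\int_0^Tt\,\E_{p_t}\langle\nabla u_t^i,\nabla u_t^l\rangle\rd t\Big)_{il}=\cI-\cI_T .
\]
This gives $\Sigma_\CD\preceq(\cI-\cI_T)^{-1}$. \qed

\subsection{Proof of Main Theorem 2}

For a family with a scalar parameter, define its \emph{profile}
\[
j(t)=\E_{p_t}\langle\xi,D_t\xi\rangle,\qquad\text{so that}\qquad H=\int_0^Twj\,\rd t .
\]
Replacing $\theta$ by $\alpha\theta$ multiplies both $j$ and $\cI$ by $\alpha^2$. Dilating space by $s$ turns $j(t)$ into $sj(t/s)$ and preserves $\cI$. The flow of a product acts on each factor separately, so $j$, $\psi$, $\cI$ and $\cI_T$ add over factors.

Put $\sigma_t=\sqrt{1+t^2}$. The family $\cN(\theta,1)$ has $f_\theta=\theta+(x-\theta)/\sigma_t$, so its profile is
\[
\beta(t)=\Big(1-\frac1{\sigma_t}\Big)\frac t{\sigma_t^3}\asymp\min(t^3,t^{-2}).
\]
For $t\le1$ we have $t^3/10\le\beta(t)\le t^3/2$.

\begin{Lemma}\label{lem:product}
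Consider a product of two regular families with a common scalar parameter, profiles $j_1,j_2$ and Fisher informations $\cI^{(1)},\cI^{(2)}$. If $j_2\ge\kappa j_1>0$ on $(0,T]$ for a constant $\kappa>0$, then every weight has
\[
\Sigma_w\ge\Big(\frac{\kappa}{1+\kappa}\Big)^2\frac1{\cI^{(2)}} .
\]
\end{Lemma}
\begin{proof}
With subscripts for the factors, $0<H=H_1+H_2\le(1+1/\kappa)H_2$. Independence gives $V\ge V_2$. The first equality in \eqref{eq:H} and Cauchy--Schwarz give $V_2\ge H_2^2/\cI^{(2)}$. Finally, $\Sigma_w=V/H^2$.
\end{proof}

For the sharp bound we need an $R$-Lipschitz flow that stretches a fixed direction by about $R$ on a \emph{constant} fraction of the mass. A narrow gap between two modes stretches too little mass. The next lemma achieves the required stretch by folding in the plane. Let $\gamma$ be the standard Gaussian density on $\R^2$. Let $\cP$ be the set of densities proportional to $\mathsf m\gamma$, where $\inf\mathsf m>0$ and $\mathsf m$ is smooth and bounded together with all its derivatives.

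\begin{Lemma}\label{lem:laminate}
There is a universal $c_0>0$ with the following property. For all $R\ge1$ and $0<s<T$, there is $\bar p\in\cP$ whose consistency function is $R$-Lipschitz for $t\le T$, and whose tilts $\bar p_\theta(y)\propto\re^{\theta y_1}\bar p(y)$ satisfy at $\theta=0$
\[
\cI\le2,\qquad |j(t)|\le5R^2t^3\ \text{ on }(0,T],\qquad j(t)\ge c_0R^2\beta(t)\ \text{ on }[s,T].
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:laminate}.
\end{proof}

\begin{Lemma}\label{lem:mixture}
For $a\ge1$, let $G_a(\theta)=(\frac12-\theta)\cN(-a,1)+(\frac12+\theta)\cN(a,1)$. Its profile $j_{[a]}$ at $\theta=0$ satisfies, for all $t>0$,
\[
a^{-1}\lesssim\frac{j_{[a]}(t)}{\beta(t)\exp(a^2/2-a^2/\sigma_t^2)}\lesssim a^3 .
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:mixture}.
\end{proof}

\paragraph{Part (a)} Let $s=1/(8R)$, take $\bar p$ from Lemma~\ref{lem:laminate}, and set
\[
p_\theta=\cN(\theta,1)\otimes\big[\cN(s\theta/R,s^2)\otimes\bar p_{\theta/R}\big].
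\]
This is an exponential family with $b=(1,8,1/R,0)$. Its flow at $\theta=0$ is $R$-Lipschitz. Assumption~\ref{as:reg} follows from $p_{\theta,t}(x)\propto\re^{\theta\langle b,x\rangle}p_t(x+\theta t^2b)$ and formula \eqref{eq:mehler}.

The first factor has $j_1=\beta$ and contributes $1-\sigma_T^{-2}\ge1/2$ to $\cI-\cI_T$. Hence $\Sigma_\CD\le2$. The bracketed factor has $\cI^{(2)}\le3/R^2$ and
\[
j_2(t)=R^{-2}\big(s\beta(t/s)+j(t)\big),
\]
with $j$ from Lemma~\ref{lem:laminate}. For $t\le s$, this is at least $(6.4-5)t^3\ge\beta(t)$. For $t\ge s$, it is at least $c_0\beta(t)$. Lemma~\ref{lem:product} gives $\Sigma_w\ge cR^2$.

\paragraph{Part (b)} Let $\alpha^2=a^{10}\re^{-a^2/2}$, which is less than one for large $a$. For $|\theta|<1/2$, let the first factor be $G_a(\theta)$ dilated by $a^2$, and let the second be $G_1(\alpha\theta)\otimes G_{\sqrt2a}(\alpha\theta)$. The noised version of $G_a(\theta)$ has an explicit log-density whose second derivative lies in $[-1,a^2]$. This gives the stated bound on the score, and Assumption~\ref{as:reg} is immediate from the formula.

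We have $j_1(t)=a^2j_{[a]}(t/a^2)$ and $a^2\beta(t/a^2)\lesssim a^6\beta(t)$. Lemma~\ref{lem:mixture} therefore gives
\begin{align*}
t\le a:&\quad j_1(t)\lesssim a^9\re^{-a^2/2}\beta(t), & j_2(t)&\ge\alpha^2j_{[1]}(t)\gtrsim\alpha^2\beta(t),\\
t\ge a:&\quad j_1(t)\lesssim a^9\re^{a^2/2}\beta(t), & j_2(t)&\ge\alpha^2j_{[\sqrt2a]}(t)\gtrsim\alpha^2a^{-1}\re^{a^2}\beta(t).
\end{align*}
In both ranges $j_2\gtrsim j_1>0$. The family $G_a$ has $u(x)=2\tanh(ax)$, so $\cI^{(2)}\le8\alpha^2$. Lemma~\ref{lem:product} gives $\Sigma_w\gtrsim\alpha^{-2}$.

The Fisher information of the first factor tends to $4$ as $a\to\infty$. At time $T$ this factor has $u_T(x)=2\tanh(a^3x/(a^4+T^2))$. Its information is then at most $4r(1+r)$, where $r=a^6/(a^4+T^2)\le a^{-2}$. Thus $\cI-\cI_T\ge1$ for large $a$, and $\Sigma_\CD\le1$. \qed

\begin{Remark}\label{rem:weights}
Let $w=t^{-\chi}$ with $0\le\chi<3$ and $\chi\ne2$. A Gaussian location family of scale $s\le1$ has $H/\cI=\int_0^Tw(t)s\beta(t/s)\rd t\asymp s^{2-\chi}$, with constants depending on $\chi$ and $T$. Take a product of scales $1$ and $s$, and scale the parameters so that $H_1=H_2$. The proof of Lemma~\ref{lem:product} gives $\Sigma_w\cI\gtrsim s^{-|2-\chi|}$. This is unbounded as $s\to0$, although $R=1$.
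\end{Remark}

\section{Conclusion}

Removing the teacher multiplies the sample size by $\Theta(R^2)$ in the worst case. The weight $t^{-2}$ attains this order without knowledge of the data. The factor is at most $\re$ for log-concave data and can be exponential for Gaussian mixtures. These results concern continuous time, the squared Euclidean loss and exact averaging over the noise. The lower bounds are on asymptotic variance, and the oracle inequality does not say how to minimize the gap over a nonconvex class. Whether robust losses or tangent normalization \cite{ict,scm} reduce the factor $R^2$ remains open.

\appendix

\section{Proofs in Section~\ref{sec:train}}\label{app:train}

\begin{proof}[Proof of Lemma~\ref{lem:coercive}]
Fix $x$ and $Z$, and put $G(t)=|g(x+tZ,t)|^2$. The time integral in \eqref{eq:b} is $\frac12\int wG'$. We have $wG=O(\tau)\to0$ as $t\downarrow\varepsilon$, and $-w'/2=t/\tau^2$. Integrate by parts and average over $Z$.
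\end{proof}

\section{Some Useful Lemmas}\label{app:useful}

\begin{Lemma}\label{lem:diss}
Let $\phi(r)=r^2$ and $h\in L^2(p)$, or let $\phi(r)=r\log r$ and let $h$ be bounded above and away from zero. For $0<s<T$,
\[
\int_s^Tt\,\E_{p_t}\big[\phi''(h_t)|\nabla h_t|^2\big]\rd t=\E_{p_s}\phi(h_s)-\E_{p_T}\phi(h_T)\le\E_p\phi(h)-\phi(\E_ph).
\]
\end{Lemma}
\begin{proof}
Both $p_t$ and $p_th_t$ solve the equation $\partial_t=t\Delta$. The chain rule gives
\[
(\partial_t-t\Delta)\big(p_t\phi(h_t)\big)=-t\,p_t\,\phi''(h_t)|\nabla h_t|^2 .
\]
Integrate against smooth cutoffs that increase to one and whose Laplacians tend to zero uniformly. The Laplacian term disappears because $p_t\phi(h_t)$ is bounded in $L^1$. The final inequality is Jensen's inequality, applied twice.
\end{proof}

For $h=u^i$ under Assumption~\ref{as:reg}, the identity extends to $s=0$ by dominated convergence.

\paragraph{Jacobian of the flow} Let $\varepsilon=0$, let $x_t(y)$ solve \eqref{eq:ode} from $x_0=y$, and put $M_t(y)=\nabla f^*(x_t(y),t)=(\nabla_yx_t)^{-1}$. Differentiating the ODE and changing variables give
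\begin{equation}\label{eq:jac}
\dot M_t=t\,M_t\,\nabla^2\log p_t(x_t),\qquad M_0=\Id,\qquad \det M_t=\frac{p_t(x_t)}{p(y)} .
\end{equation}
If all $p_t$ are log-concave, then $M_tM_t^\top$ is nonincreasing, so $|M_t|\le1$.

\paragraph{Regularity in the parameter} Under Assumption~\ref{as:reg}, the velocity is $t$ times a globally Lipschitz field with derivatives of polynomial growth. Differentiate \eqref{eq:ode} repeatedly and apply Gr\"onwall's inequality. Every derivative of $f_\theta$ in $(\theta,x)$ has polynomial growth. Those containing a $\theta$-derivative solve equations with zero initial data, so they are bounded by $t^2$ times a polynomial. Since $\int t^2w<\infty$, the function $\psi_\theta(x)$ is smooth in $\theta$ with derivatives of polynomial growth in $x$. The same holds for the estimating function of \eqref{eq:cd}. These bounds justify the differentiations and Taylor expansions in Section~\ref{sec:upperproof}.

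\section{Proofs in Section~\ref{sec:proof}}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Differentiating the posterior gives $\nabla h_t=t^{-2}\Cov(X_0,h(X_0)\mid X_t)$. Since $Z=(X_t-X_0)/t$,
\[
\E\big[(Z-v_t(X_t))\,h(X_0)\mid X_t\big]=-t\nabla h_t(X_t).
\]
This proves the identity in \eqref{eq:cov}, and $h=1$ gives $\E_p\zeta_A=0$. Lemma~\ref{lem:diss} gives $\int t\,\E_{p_t}|\nabla h_t|^2\rd t\le\frac12\Var_ph$. By Cauchy--Schwarz,
\[
(\E_p[\zeta_Ah])^2\le\tfrac12\,\E_pQ_A\,\Var_ph .
\]
Taking $h=\zeta_A$ proves the variance bound.

For the last claim, let $C=\E_p\exp(\zeta_A-Q_A/4)$, $h=\exp(\zeta_A-Q_A/4)/C$ and $q=hp$. Then $q_t=h_tp_t$. By \eqref{eq:cov} and Lemma~\ref{lem:diss} with $\phi(r)=r\log r$,
\[
\E_q\zeta_A=-\int_\varepsilon^Tt\,\E_{q_t}\langle A,\nabla\log h_t\rangle\rd t
\le\tfrac14\E_qQ_A+\int_\varepsilon^Tt\,\E_{q_t}|\nabla\log h_t|^2\rd t
\le\tfrac14\E_qQ_A+\KL(q\,\|\,p).
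\]
Since $\KL(q\,\|\,p)=\E_q(\zeta_A-Q_A/4)-\log C$, we get $\log C\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:kl}}\label{app:kl}

Condition on $U$, and let $\pi_k$ be the law of $Y_k$. Put $E(t)=\E_{p_t}|f(\cdot,t)-f^*(\cdot,t)|^2$. By \eqref{eq:transport}, the kernel $x\mapsto\cN(f^*(x,t_k),\tau(t_{k+1})\Id)$ sends $p_{t_k}$ to $p_{t_{k+1}}$. The sampler uses the same kernel with $f$ in place of $f^*$. The chain rule and data processing give
\[
\KL(p_{t_{k+1}}\|\,\pi_{k+1})-\KL(p_{t_k}\|\,\pi_k)\le\frac{E(t_k)}{2\tau(t_{k+1})}\le\frac{\re\,E(t_k)}{2\tau(t_k)} .
\]
For $1\le k\le m$, the variables $\log\tau(t_k)$ are uniform on adjacent intervals of length one. Hence
\[
\E_U\sum_{k=0}^m\frac{E(t_k)}{2\tau(t_k)}=\frac{E(T)}{2\tau(T)}+\int_\delta^T\frac{E(t)}{2\tau(t)}\,\frac{2t\,\rd t}{\tau(t)}\le\|f-f^*\|^2 .
\]
Summing over $k$ and using convexity of relative entropy proves the first claim.

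If $f$ is the consistency function of $q$ and $\pi=q_T$, then $q_f=q_\delta$. Let $m\to\infty$, so that $\delta\downarrow\varepsilon$. Lower semicontinuity of relative entropy gives \eqref{eq:klflow}. \qed

\subsection{Proof of Lemma~\ref{lem:laminate}}\label{app:laminate}

For $q\propto\mathsf m\gamma$ in $\cP$, Gaussian conditioning gives
\begin{equation}\label{eq:mehler}
q_t(x)\propto\gamma(x/\sigma_t)\,\E\,\mathsf m(\bar x+\bar tZ),\qquad \bar x=x/\sigma_t^2,\quad \bar t=t/\sigma_t .
\end{equation}
Thus $\nabla^2\log q_t$ and all its spatial derivatives are bounded, uniformly in $t$. For a unit vector $\nu$, write
\[
K_\nu(\kappa)=\Id+(\kappa-1)\nu\nu^\top .
\]
The first step shows that adding fine stripes to a density multiplies the Jacobian \eqref{eq:jac} on the left by such a matrix.

\begin{Lemma}[One layer]\label{lem:layer}
Let $q\in\cP$ and $\chi\in C_c^\infty(\R^2;[0,1])$. Let $\varsigma$ be smooth and $1$-periodic, with mean zero and $|\varsigma|\le1/2$. Put
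\[
\kappa_\lambda(y)=\frac1{1+\chi(y)\varsigma(\lambda\nu\cdot y)},\qquad q^\lambda\propto q/\kappa_\lambda,\qquad t_\lambda=\lambda^{-1/2}.
\]
Let $M_t$ and $M^\lambda_t$ be the Jacobians for $q$ and $q^\lambda\in\cP$. As $\lambda\to\infty$, uniformly in space and in the stated times:
\begin{enumerate}
\item[(i)] $|M_t^\lambda(y)|\le3+o(1)$ for $t\le t_\lambda$;
\item[(ii)] $M^\lambda_t(y)=K_\nu(\kappa_\lambda(y))M_t(y)+o(1)$ for $t_\lambda\le t\le T$;
\item[(iii)] $\nabla^2\log q_t^\lambda=\nabla^2\log q_t+o(1)$ for $t_\lambda\le t\le T$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Constants in this proof may depend on $q,\chi,\varsigma,T$. By \eqref{eq:mehler}, the ratio $q^\lambda_t/q_t$ is the normalizing constant of $q^\lambda$ times $1+G_t(x,\lambda\nu\cdot\bar x)$, where
\[
G_t(x,\vartheta)=\frac{\E\big[(\mathsf m\chi)(\bar x+\bar tZ)\,\varsigma(\vartheta+\lambda\bar t\,\nu\cdot Z)\big]}{\E\,\mathsf m(\bar x+\bar tZ)},\qquad |G_t|\le\tfrac12 .
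\]
The function $\varsigma$ has periodic antiderivatives of every order. Integrate by parts eight times in $Z$ along $\nu$. This shows that $G_t$ and its derivatives of order at most two in $(x,\vartheta)$ are $O((1+\lambda t)^{-8})$. Consequently $\ell_t=\log(q_t^\lambda/q_t)$ satisfies
\[
|\nabla\ell_t|+|\nabla^2\ell_t-\alpha_t\nu\nu^\top|=O\big(\lambda(1+\lambda t)^{-8}\big),\qquad |\alpha_t|=O\big(\lambda^2(1+\lambda t)^{-8}\big),
\]
for a scalar function $\alpha_t(x)$. This proves (iii). Integrated against $t\,\rd t$, the two bounds give $O(1/\lambda)$ and $O(1)$. By Gr\"onwall's inequality, the trajectories of the two densities satisfy $|x^\lambda_t(y)-x_t(y)|=O(1/\lambda)$.

On $[0,t_\lambda]$, the bounded term $\nabla^2\log q_t$ also contributes $O(1/\lambda)$ to the integrated coefficient in \eqref{eq:jac}. Therefore
\[
M_t^\lambda(y)=K_\nu(k_t(y))+O(1/\lambda),\qquad k_t(y)=\exp\int_0^tr\,\alpha_r(x_r^\lambda(y))\,\rd r .
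\]
We identify $k_t$ by taking determinants in \eqref{eq:jac}:
\[
k_t(y)=(1+G_t)\,\kappa_\lambda(y)\,\frac{q_t(x_t^\lambda(y))}{q(y)}+O(1/\lambda),
\]
with $G_t$ evaluated along the trajectory. On this time interval $|x_t^\lambda(y)-y|=O((1+|y|)/\lambda)$. Hence the last ratio tends to one, uniformly for $y$ in any fixed ball.

For $y$ outside a large fixed ball, the point $\bar x$ stays at distance at least one from the support of $\chi$. Since $\bar t^2\le1/\lambda$, both $G_t$ and $\alpha_t$ are then $O(\lambda^2\re^{-\lambda/2})$, and $\kappa_\lambda(y)=1$. In both cases,
\[
k_t(y)=(1+G_t)\kappa_\lambda(y)+o(1).
\]
This proves (i), and it gives $M^\lambda_{t_\lambda}=K_\nu(\kappa_\lambda)+o(1)$.

Finally, $M_{t_\lambda}=\Id+o(1)$. On $[t_\lambda,T]$, the coefficients of the two linear equations \eqref{eq:jac} are bounded and differ by $o(1)$. This follows from (iii), the closeness of the trajectories, and the Lipschitz continuity of $\nabla^2\log q_t$. Statement (ii) follows.
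\end{proof}

We now prove Lemma~\ref{lem:laminate}. For $R\le16$ we may take $\bar p=\gamma$, so assume $R>16$.

\paragraph{Step 1: a random matrix product.} Let $\kappa_1,\kappa_2,\dots$ be independent, equal to $2/3$ with probability $3/4$ and to $2$ with probability $1/4$. Start from $\mathsf v_0=e_1$. Let $\nu_l$ be $\mathsf v_{l-1}/|\mathsf v_{l-1}|$ rotated by $60^\circ$, and put
\[
K_l=K_{\nu_l}(\kappa_l),\qquad \mathsf v_l=K_l\mathsf v_{l-1},\qquad \Lambda_l=\max_{0\le i\le l}|K_l\cdots K_{i+1}| ,
\]
where the empty product is $\Id$. We claim that almost surely
\begin{equation}\label{eq:suffix}
|\mathsf v_l|\to\infty,\qquad \sup_l\Lambda_l/|\mathsf v_l|<\infty .
\end{equation}

The ratios $\rho_l=|\mathsf v_l|/|\mathsf v_{l-1}|$ satisfy $\rho_l^2=1+(\kappa_l^2-1)/4$, which is $31/36$ or $7/4$. They are i.i.d., and $\mu=\E\log\rho_l>0$ because $(31/36)^3(7/4)>1$. Also $\E\log\kappa_l<0$. Put $\Pi_k=\max_{0\le i\le k}\prod_{i<l\le k}(\kappa_l/\rho_l)$. The strong law gives $\log|\mathsf v_k|=\mu k+o(k)$ and $\log\Pi_k=o(k)$. Hence $\sum_k\Pi_k/|\mathsf v_k|<\infty$.

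Use the oriented orthonormal frames whose first vectors are parallel to $\mathsf v_{l-1}$ and $\mathsf v_l$. In these frames $K_l$ is upper triangular, with diagonal $(\rho_l,\kappa_l/\rho_l)$ and off-diagonal entry at most $2$ in absolute value. The three entries of $K_l\cdots K_{i+1}$ are therefore bounded by
\[
\frac{|\mathsf v_l|}{|\mathsf v_i|},\qquad \Pi_l,\qquad 2\sum_{k=i+1}^l\frac{|\mathsf v_l|}{|\mathsf v_k|}\Pi_{k-1}.
\]
Each is $\lesssim|\mathsf v_l|\sum_{k\ge0}\Pi_k/|\mathsf v_k|$, which proves \eqref{eq:suffix}.

Choose a universal $C$ such that the supremum in \eqref{eq:suffix} is at most $C$ with probability at least $3/4$. Stop the process when first $\Lambda_l\ge R/16$, or at a deterministic depth so large that this level is reached before it with probability at least $3/4$. The possible histories form a finite binary tree. Since $\Lambda_l\le2\Lambda_{l-1}$, every node has $\Lambda_l\le R/8$. With probability at least $1/2$, the final leaf has $|\mathsf v_l|\ge R/(16C)$.

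\paragraph{Step 2: realizing the tree by a density.} Start from $\gamma$ and attach $\R^2$ to the root. Process the internal nodes one at a time, parents first. At a node of depth $l$ with open set $O$, apply Lemma~\ref{lem:layer} with $\nu=\nu_{l+1}$. Choose $\chi$ supported in $O$ and equal to one on an open subset carrying almost all of its current mass. Choose $\varsigma$ equal to $1/2$ and to $-1/2$ on two open intervals, each of length almost $1/2$.

Attach to the two children the resulting open subsets of $O$, on which $\kappa_\lambda$ equals $2/3$ and $2$. As $\lambda\to\infty$, periodic averaging shows that the normalizing constant tends to one and the first two moments converge to their previous values. It also shows that the children receive fractions of the mass of $O$ as close as we wish to $3/4$ and $1/4$.

Let $\bar p$ be the final density. Let $F(y)$ be the product of the matrices $K_\nu(\kappa_\lambda(y))$ of all layers, with later layers on the left. Fix $\eta>0$ and $t_*\in(0,s)$. There are finitely many layers, and each at most doubles the earlier Jacobian errors. By taking each $\lambda$ large in turn, we obtain
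\begin{equation}\label{eq:final}
\big|M_t-F/\sigma_t\big|\le\eta,\qquad \big|\nabla^2\log\bar p_t+\Id/\sigma_t^2\big|\le\eta\qquad(t_*\le t\le T)
\end{equation}
everywhere, together with $\Var_{\bar p}(y_1)\le2$. On the set attached to a leaf, $Fe_1$ is that leaf's vector $\mathsf v_l$. We may therefore also ensure
\begin{equation}\label{eq:stretch}
\E_{\bar p}|Fe_1|^2\ge\frac13\Big(\frac R{16C}\Big)^2 .
\end{equation}

It remains to bound $M_t(y)$ at \emph{all} times. The sets containing $y$ form a branch ending at some depth $l$. Layers off this branch contribute the identity at $y$. Layers on it contribute $K_1,\dots,K_l$ and at most one further factor, of norm at most $2$.

Consider the last layer for which $t\le t_\lambda$. Just after that layer, $|M_t(y)|\le3+o(1)$ by Lemma~\ref{lem:layer}(i). If there is no such layer, use the initial Jacobian $\Id/\sigma_t$. By Lemma~\ref{lem:layer}(ii), the remaining layers multiply it by some $K_l\cdots K_{i+1}$ and possibly by the further factor. Thus
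\[
|M_t(y)|\le6\Lambda_l+o(1)\le R .
\]
Likewise $|F|\le R$.

\paragraph{Step 3: the profile.} For the tilts, $u(y)=y_1-\E_{\bar p}y_1$, so $\cI\le2$ and
\[
\nabla u_t=(\Id+t^2\nabla^2\log\bar p_t)e_1=\Cov(Z\mid X_t)e_1 .
\]
Hence $\E|\nabla u_t|^2\le\E|Z|^4=8$. Regard $\xi$ along trajectories as a function of the starting point. By \eqref{eq:xi}, the $L^2(\bar p)$ norms of $D_t\xi$ and $\xi$ are at most $3Rt$ and $3Rt^2/2$. This gives $|j(t)|\le5R^2t^3$.

For $t\ge t_*$, equations \eqref{eq:xi} and \eqref{eq:final} give, in $L^2(\bar p)$,
\[
D_t\xi=t\sigma_t^{-3}Fe_1+O(\eta),\qquad \xi=(1-\sigma_t^{-1})Fe_1+O(\eta+t_*^2),
\]
with constants depending only on $R$ and $T$. Thus $j(t)=\beta(t)\E_{\bar p}|Fe_1|^2+O(\eta+t_*^2)$. The function $\beta$ is bounded below on $[s,T]$. Choosing $\eta$ and $t_*$ small and using \eqref{eq:stretch} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:mixture}}\label{app:mixture}

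Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $p=G_a(0)$. By symmetry it suffices to consider trajectories starting at $y\ge0$, which stay nonnegative. Put $z_t=(x_t+a)/\sigma_t$. Equation \eqref{eq:ode} gives
\[
\frac{\rd}{\rd t}\frac{x_t}{\sigma_t}=-\frac{at}{\sigma_t^3}\tanh\frac{ax_t}{\sigma_t^2}.
\]
It follows that
\begin{equation}\label{eq:z}
1\le\frac{-\dot z_t}{at/\sigma_t^3}\le2,\qquad 1\le\frac{z_0-z_t}{a(1-1/\sigma_t)}\le2,\qquad \frac a{\sigma_t}+(y-a)_+\le z_t\le\frac a{\sigma_t}+y .
\end{equation}

A one-dimensional flow preserves tail probabilities, so
\[
(\tfrac12-\theta)\bar\Phi\Big(\frac{x+a}{\sigma_t}\Big)+(\tfrac12+\theta)\bar\Phi\Big(\frac{x-a}{\sigma_t}\Big)
=(\tfrac12-\theta)\bar\Phi(f_\theta+a)+(\tfrac12+\theta)\bar\Phi(f_\theta-a).
\]
Subtract the derivative of this identity at $\theta=0$ from twice the identity itself. This gives $\xi(x_t,t)=2[\bar\Phi(z_t)-\bar\Phi(z_0)]/p(y)$. Hence
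\[
j_{[a]}(t)=8\int_0^\infty\frac{[\bar\Phi(z_t)-\bar\Phi(z_0)]\,\varphi(z_t)\,(-\dot z_t)}{p(y)}\,\rd y ,
\]
and the integrand is nonnegative.

For the upper bound, use $\bar\Phi(z_t)-\bar\Phi(z_0)\le(z_0-z_t)\varphi(z_t)$, the bound $p(y)\ge\varphi(y-a)/2$, and \eqref{eq:z}:
\[
j_{[a]}(t)\lesssim a^2\beta(t)\,\re^{-a^2/\sigma_t^2}\int_0^\infty\re^{(y-a)^2/2-(y-a)_+^2}\rd y\lesssim a^3\beta(t)\,\re^{a^2/2-a^2/\sigma_t^2}.
\]

For the lower bound, restrict to $0\le y\le1/a$, where $p(y)\lesssim\re^{-a^2/2}$. The interval $[z_t,z_t+(1-1/\sigma_t)/a]$ lies inside $[z_t,z_0]$ and inside $[0,a/\sigma_t+2/a]$. On it, $\varphi\gtrsim\re^{-a^2/(2\sigma_t^2)}$. The integrand is therefore $\gtrsim\beta(t)\re^{a^2/2-a^2/\sigma_t^2}$ on a set of length $1/a$. \qed

\section{Proof of the Oracle Inequality}\label{app:oracle}

Define
\[
\Delta=\sup_{g\in\cF-f^\circ}\Big\{|B_n(g,f^\circ)|-\tfrac14\|g\|_n^2\Big\}.
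\]
By \eqref{eq:gap}, $\Gap_n(f^\circ)\le\Delta$. Put $\hat g=\hat f-f^\circ$. Lemma~\ref{lem:coercive} gives $B_n(\hat g,\hat f)=\|\hat g\|_n^2+B_n(\hat g,f^\circ)$. Taking $f'=f^\circ$ in \eqref{eq:gap}, we obtain
\begin{equation}\label{eq:basic}
\|\hat g\|_n^2\le4\big(\Gap_n(\hat f)+\Delta\big).
\end{equation}

\paragraph{Bounding $\Delta$.} We have $\frac{\rd}{\rd t}f^\circ(x+tZ,t)=\nabla f^\circ(Z-v_t)+D_tf^\circ$. Write $\zeta[g]=\zeta_A$ for $A=w(\nabla f^\circ)^\top g$, and note that $Q_A(x)\le R^2N_x(g)$. Cauchy--Schwarz gives
\begin{align}
|b_x(g,f^\circ)-\zeta[g](x)|&\le\tfrac18N_x(g)+2\,\E_Z\int_\varepsilon^Tt^{-1}|D_tf^\circ(x+tZ,t)|^2\rd t,\label{eq:bias}\\
|\zeta[g](x)|^2&\le R^2N_x(g)\;\E_Z\int_\varepsilon^Tt^{-1}|Z-v_t(x+tZ)|^2\rd t .\label{eq:cont}
\end{align}
Averaged over $x\sim p$, the integral in \eqref{eq:bias} equals $\Res(f^\circ)$, and the one in \eqref{eq:cont} is at most $d\log(T/\varepsilon)$.

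Let $g'$ range over an $\eta$-net of $\cF-f^\circ$. Apply the exponential inequality of Lemma~\ref{lem:noise} to $\pm A/(4R^2)$. Its boundedness condition holds because $p$ has bounded support. By independence of the data,
\[
\E\exp\Big(\frac n{4R^2}\big(\pm P_n\zeta[g']-\tfrac1{16}\|g'\|_n^2\big)\Big)\le1 .
\]
Summing over the net and both signs and using Jensen's inequality gives
\[
\E\max_{g'}\Big\{|P_n\zeta[g']|-\tfrac1{16}\|g'\|_n^2\Big\}\le\frac{4R^2\log(2\mathsf N(\eta))}n .
\]
For general $g$, take a nearest $g'$. Use $\|g'\|_n^2\le2\|g\|_n^2+2\eta^2$, and apply \eqref{eq:cont} to $g-g'$. With \eqref{eq:bias}, this yields
\[
\E\Delta\le2\Res(f^\circ)+\frac{4R^2\log(2\mathsf N(\eta))}n+\frac{\eta^2}8+\eta R\sqrt{d\log(T/\varepsilon)}\lesssim\mathcal E .
\]

\paragraph{Passing to the population.} For each net point, $0\le N_x(g')\le D^2$. Since $\re^{-r}\le1-r/2$ on $[0,1]$, we have $\E_p\exp(-N_x(g')/D^2)\le\exp(-\|g'\|^2/(2D^2))$. The same argument as above gives
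\[
\E\max_{g'}\Big\{\tfrac12\|g'\|^2-\|g'\|_n^2\Big\}\le\frac{D^2\log\mathsf N(\eta)}n .
\]
Approximating $\hat g$ by a net point and using \eqref{eq:basic}, we get $\E\|\hat g\|^2\lesssim\mathcal E+\E\,\Gap_n(\hat f)$.

Next let $g=f^\circ-f^*$. Bounded support and $\varepsilon>0$ make the velocity globally Lipschitz, so Lemma~\ref{lem:coercive} applies to $g$. Since $D_tf^*=0$,
\[
\|g\|^2=B(g,g)=\int_\varepsilon^Tw\,\E_{p_t}\langle g,D_tf^\circ\rangle\rd t\le\|g\|\,\Res(f^\circ)^{1/2}.
\]
Thus $\|f^\circ-f^*\|^2\le\Res(f^\circ)$, and the bound on $\E\|\hat f-f^*\|^2$ follows. A minimizer of the gap has $\Gap_n(\hat f)\le\Delta$, and a stationary point of a convex class has zero gap. Lemma~\ref{lem:kl} and the convexity bound $\KL(p_T\,\|\,\cN(0,T^2\Id))\le\E|X_0|^2/(2T^2)$ complete the proof of Theorem~\ref{thm:oracle}. \qed

\paragraph{Proof of Remark~\ref{rem:onestep}.} The new weight satisfies $-w'/2=t\varrho^2w^2$. The integration by parts of Appendix~\ref{app:train} gives
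\[
N_x(g)=\E_Z\Big[\int_\varepsilon^Tt\varrho^2w^2|g(x+tZ,t)|^2\rd t+\frac{w(T)}2|g(x+TZ,T)|^2\Big].
\]
The bounds $Q_A\le R^2N_x(g)$ and \eqref{eq:cont} still hold. The bound \eqref{eq:bias} and the estimate of $\|f^\circ-f^*\|$ hold with the extra factor $\varrho^{-2}$ in the integrals. The argument above therefore gives $\E\|\hat f-f^*\|^2\lesssim\mathcal E$ in the new norm. Couple $\hat f(X_T,T)$ with $f^*(X_T,T)\sim p_\varepsilon$ and keep only the boundary term of that norm. The claim follows from $1/w(T)\le L^2(1+2\log(T/L))$. \qed

\end{document}
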